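# Fine-Tuning of Large-Scale Nonlinear Control Systems under a Deterioration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a control system is fine-tuned during operation, every exploratory experiment affects its users. Kosmatopoulos and Kouvelas bounded the loss of performance between consecutive experiments, but their bounds contain exploration and approximation terms that do not vanish, and they give no convergence rate. We remove these terms and determine what doing so costs. We assume that the average performance is time-invariant, has an $L$-Lipschitz gradient in the $n$ parameters and starts within $\Delta$ of its infimum, and that the noise is conditionally zero-mean with variance at most $\sigma^2$.

Given these constants and any budget $V>0$, the proposed algorithm keeps the sum of all deteriorations of the average performance below $V$ with high probability. If $V\le3\Delta$, then on the same event no experiment after a start-up phase is worse on average than the preceding one, exploratory experiments included. The gradient tends to zero almost surely. We also prove that the minimax number of experiments needed to reach gradient norm $\epsilon$ within the budget is

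$$\frac{n^3\sigma^2L^3\Delta}{(1+V/\Delta)^2\,\epsilon^6}$$

up to logarithmic factors. This holds when $L\Delta/\epsilon^2$ exceeds an absolute constant, $n\gtrsim\log^2(L\Delta/\epsilon^2)$, $\sigma\ge\epsilon^2/L$ and $\epsilon^2/L\le V\le\sqrt n\,\Delta$.

**Index Terms**—Adaptive Optimization, Adaptive Fine-Tuning, Monotone Improvement, Stochastic Approximation, Minimax Complexity

## I. INTRODUCTION

The parameters of a large-scale nonlinear control system, such as a traffic control system, usually have to be adjusted on the real plant. Each experiment returns one noisy performance value, and the disturbances that produced it cannot be replayed. To learn anything the tuner must vary the parameters, and any variation may make the plant perform worse. Existing methodologies handle this conflict in different ways.

- Perturbation methods such as SPSA [15] do not constrain the transient. For a nonconvex objective with Lipschitz gradient, the best bound we know is $O(n^2\epsilon^{-6})$ noisy evaluations to reach gradient norm $\epsilon$, due to Akhavan et al. [1].
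- Kosmatopoulos and Kouvelas [9] require each experiment to be nearly as good as its predecessor. They alternate screened perturbations with gradient steps on a neural approximator. Their Theorem 1 bounds the loss per experiment in terms of the approximation error and a perturbation width that stays bounded away from zero. It gives convergence to a neighborhood of a stationary point, and a corollary states exact convergence when no prediction of the disturbances is used. Neither gives a rate or bounds the accumulated loss.
- Safe black-box optimization keeps the experiments in a fixed, unknown feasible set. The method of Usmanova et al. [16] uses $O(n^2\epsilon^{-7})$ evaluations in the nonconvex case. Performance may oscillate freely within that set.
- Bunin et al. [3] give conditions, expressed through the true gradients, for monotone convergence of experimental optimization. Their treatment of noisy implementations [4] leaves convergence open. Safe policy gradient methods [12] improve the mean return of a randomized policy, but give no such guarantee for each exploratory draw.

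In this paper we improve Theorem 1 of [9], for a time-invariant average performance and under assumptions (A1), (A2) of Section IV, in three respects.

- *Safety.* With high probability, after a start-up whose total loss can be made arbitrarily small, the average performance never deteriorates.
- *Convergence.* There is no approximation error in the limit, and the rate is explicit.
- *Optimality.* In the parameter range given in the abstract, no algorithm with the same budget is faster by more than logarithmic factors. The dependence on dimension is $n^3$ for budgets up to $\Delta$, and falls to the $n^2$ of [1] at budget $\sqrt n\,\Delta$.

To our knowledge, neither monotonicity of every noisy experiment with a rate nor this trade-off has been established before.

The algorithm explores while moving downhill. A random perturbation changes the objective about $\sqrt n$ times less than a descent step of equal length. A slow drift along the previous gradient estimate can therefore pay for all the perturbations needed to form the next estimate.

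The lower bound counts information. If the mean values of $N$ measurements have total variation $A$, the measurements carry only $O((NA^2/\sigma^2)^{1/3})$ units of information, however the experiments are adapted. We construct objectives on which a successful tuner must acquire order $nL\Delta/\epsilon^2$ units.

### A. Notations

$|\cdot|$ is the Euclidean or induced norm, and $a^+=\max\{a,0\}$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute positive constants, which may change between occurrences. We assume $n\ge2$; a dummy parameter can be added when $n=1$.

### B. Random Perturbations on the Sphere

Let $u$ be uniform on the unit sphere of $\mathbb R^n$ and $w$ uniform in the unit ball. We use two known properties.

**(P1)** If $\Phi$ is $H$-Lipschitz on the sphere, then

$$\operatorname{Var}\Phi(u)\le \frac{2H^2}{n},\qquad \mathbb P\big(|\Phi(u)-\mathbb E\Phi(u)|>t\big)\le2e^{-nt^2/(4H^2)}.$$

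These follow from the Poincaré and logarithmic Sobolev inequalities on the sphere [2, Chs. 4, 5], using $n-1\ge n/2$.

**(P2)** If $f$ is $C^1$ and $h>0$, then $\mathbb E[\frac nh f(z+hu)u]=\mathbb E\nabla f(z+hw)$; see [7].

## II. PROBLEM FORMULATION: FINE-TUNING WITH A DETERIORATION BUDGET

As in [9], the $k$-th experiment runs the closed loop for a fixed period with controller parameters $\theta_k\in\mathbb R^n$. It returns the cost

$$J_k=J(\theta_k,x_k)=f(\theta_k)+\xi_k,\qquad k=1,2,\dots \tag{2.1}$$

Here $x_k$ collects the initial state and exogenous inputs, $f$ is the unknown average cost, and $\xi_k$ is the deviation from it. The initial vector $\theta_0$ is given.

The safety requirement of [9] is $J_k\le J_{k-1}+\epsilon_k$ with a small slack $\epsilon_k$. A fluctuation $\xi_k-\xi_{k-1}$ is present even without tuning. We measure the remaining slack by the *total deterioration*

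$$D_N=\sum_{k=1}^N\big(f(\theta_k)-f(\theta_{k-1})\big)^+. \tag{2.2}$$

The sum includes every experiment. The problem is to find $\hat\theta$ with $|\nabla f(\hat\theta)|\le\epsilon$ in few experiments, subject to $D_N\le V$. This constraint also implies $f(\theta_k)\le f(\theta_j)+V$ for all $j<k\le N$.

## III. THE PROPOSED ALGORITHM

The inputs are the budget $V>0$, a failure probability $\delta\in(0,1)$, and the constants $L,\Delta,\sigma$ of Section IV. Set

$$\lambda=\max\{1,V/(3\Delta)\},\qquad Q=4\cdot10^5\,n.$$

The algorithm runs in stages $m=1,2,\dots$. Its state consists of a center $z_m$, a direction $v_m$ and a gradient scale $r_m$, initially

$$z_1=\theta_0,\qquad v_1=0,\qquad r_1=\sqrt{2L\Delta}.$$

A stage belongs to the **S-phase** (start-up) if $v_m=0$, and to the **D-phase** (descent) if $|v_m|=1$. We omit the index $m$ when possible. Each stage has four steps.

**1) Design parameters.** Let $\lambda_m=\min\{\lambda,LV/(m^2r^2)\}$ in the S-phase and $\lambda_m=\lambda$ in the D-phase. Put

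$$\Lambda=\lceil\log_2(16Qm^2/\delta)\rceil,\quad M=3Q\Lambda,\quad \ell=\frac r{200L},\quad s=\frac\ell{M+1}, \tag{3.1}$$

$$h=\min\Big\{\ell,\ \frac{\lambda_ms}{10}\sqrt{\frac n\Lambda}\Big\},\qquad R=\max\Big\{1,\Big\lceil\frac{n\sigma^2}{h^2r^2}\Big\rceil\Big\}. \tag{3.2}$$

**2) Experiments.** Let $c_j=z+jsv$ for $0\le j\le M+1$. For $i=1,\dots,Q\Lambda$, draw $u_i$ uniformly on the unit sphere, independently of the past, and apply in order

$$p_{3i-2}=c_{3i-2}+hu_i,\qquad p_{3i-1}=c_{3i-1}-hu_i,\qquad p_{3i}=c_{3i}+hu_i. \tag{3.3}$$

Each $p_j$ is held for $R$ consecutive experiments, whose average measured cost is $Y_j$. Finish with one experiment at $z_{m+1}=z+\ell v$.

**3) Gradient estimate.** Form

$$X_i=\frac n{4h}\,(Y_{3i-2}-2Y_{3i-1}+Y_{3i})\,u_i. \tag{3.4}$$

Split these vectors into $\Lambda$ consecutive groups of size $Q$ and average each group. Around each group mean, take the smallest closed ball containing more than half of the group means. Let $\hat g$ be the center of a smallest such ball.

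**4) Update.**

$$(r_{m+1},v_{m+1})=\begin{cases}(|\hat g|,\,-\hat g/|\hat g|)&\text{if }|\hat g|\ge r/2,\\ (r/2,\,0)&\text{otherwise.}\end{cases} \tag{3.5}$$

*Remark 1:* Spherical gradient estimates and their variance analysis come from [7], [13], [1]. The selection in step 3 is the median-of-means rule of Nemirovski and Yudin; see [8]. The new element is the drift of the centers $c_j$ during estimation, balanced against $h$ in (3.2). The weights $1,-2,1$ cancel the first-order effect of this drift.

## IV. MAIN RESULTS

Let $\mathcal G_k$ be the $\sigma$-field of the history up to and including the choice of $\theta_k$. We make two assumptions.

**(A1)** $\mathbb E[\xi_k\mid\mathcal G_k]=0$ and $\mathbb E[\xi_k^2\mid\mathcal G_k]\le\sigma^2$.

**(A2)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(\theta_0)-\inf f\le\Delta$, where $L,\Delta>0$.

For example, they hold when the $x_k$ are i.i.d. with finite variance and independent of the past, and $J$ is nonnegative, uniformly Lipschitz in $x$, and has a uniformly Lipschitz gradient in $\theta$. Unbounded and heavy-tailed inputs are thus allowed.

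These assumptions and those of [9] are not nested. We require a time-invariant $f$ and uniform constants. We need neither an approximation assumption nor a prediction of $x_k$.

For an accuracy $\epsilon>0$, write

$$T=\frac{L\Delta}{\epsilon^2},\qquad \Gamma=\log\frac{2nT}\delta .$$

**Theorem 1:** Let (A1), (A2) hold. With probability at least $1-\delta$, the algorithm (3.1)–(3.5) satisfies (a)–(c) simultaneously.

**(a)** All S-stages precede all D-stages. Their total deterioration is at most $V/100$. If $\nabla f(\theta_0)\ne0$, their number is at most $1+\log_2\big(1.2\sqrt{2L\Delta}/|\nabla f(\theta_0)|\big)$.

**(b)** $D_\infty\le V$. If $V\le3\Delta$, every experiment of the D-phase satisfies

$$f(\theta_k)\le f(\theta_{k-1}),\qquad\text{that is,}\qquad J_k\le J_{k-1}+\xi_k-\xi_{k-1}. \tag{4.1}$$

**(c)** For every $\epsilon\le\sqrt{L\Delta}$, there is a first stage with $r_m\le\epsilon/2$. Its center satisfies $|\nabla f(z_m)|\le\epsilon$, and the number of experiments before it is at most

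$$C\left[\frac{n^3\sigma^2T^3}{(\Delta+V)^2}\,\Gamma^4+\frac{n^2\sigma^2T^3}{\Delta^2}\,\Gamma+nT\,\Gamma+\frac{n^3\sigma^2}{V^2}\,\Gamma^9\right]. \tag{4.2}$$

Moreover, the following holds with probability 1.

**(d)** $D_\infty<\infty$, $f(\theta_k)$ converges, and $\nabla f(\theta_k)\to0$. If $f$ has bounded sublevel sets and isolated stationary points, the whole sequence $\theta_k$ converges to a stationary point.

*Proof:* See Appendix B. ∎

Parts (a), (b) and (d) are the counterparts of the three parts of [9, Theorem 1]. The inequalities in [9] are stated for each realization, whereas (4.1) holds with probability $1-\delta$ over the entire infinite run. In exchange, (4.1) contains no exploration or approximation term.

The next theorem shows that the first term of (4.2) is necessary, apart from its logarithmic factor.

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$, $V\ge0$, $T\ge C$ and $n\ge C\log^2T$. Consider any adaptive, possibly randomized, algorithm that performs at most $N$ experiments and returns $\hat\theta$. Suppose that for every $f$ satisfying (A2), with i.i.d. noise $\xi_k\sim\mathcal N(0,\sigma^2)$,

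$$\mathbb P\big(D_N\le V\ \text{ and }\ |\nabla f(\hat\theta)|\le\epsilon\big)\ge\tfrac12.$$

Then $N\ge cN^*$, where

$$N^*=\frac{n^3\sigma^2T^3}{(\Delta+V)^2}=\frac{n^3\sigma^2L^3\Delta}{(1+V/\Delta)^2\,\epsilon^6}. \tag{4.3}$$

*Proof:* See Appendix C. ∎

**Corollary 1:** Let $T\ge C$, $n\ge C\log^2T$, $\sigma\ge\epsilon^2/L$, $\epsilon^2/L\le V\le\sqrt n\,\Delta$ and $\delta\le1/2$. Under (A1), (A2), the minimax number of experiments that solves the problem of Section II with probability $1-\delta$ lies between $cN^*$ and $C\Gamma^9N^*$.

*Proof:* Since $\Delta+V\le2\sqrt n\,\Delta$ and $\sigma\ge\Delta/T$, we have $4N^*\ge n^2\sigma^2T^3/\Delta^2\ge nT$. Since $\Delta+V\le2TV$, we also have $4N^*\ge n^3\sigma^2/V^2$. Thus (4.2) is $O(\Gamma^9N^*)$. Stop the algorithm at the stage in Theorem 1(c), or when it reaches the bound (4.2). The lower bound is Theorem 2. ∎

In this range, then, monotonicity after start-up costs no more than allowing a total deterioration of $\Delta$, up to logarithms. Both cost a factor $n$ more than the unconstrained rate of [1].

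*Remark 2 (A start-up allowance is necessary):* The objectives $f_\pm(\theta)=\frac L2|\theta-\theta_0\mp a|^2$, $a\neq0$, produce identically distributed data until the first move from $\theta_0$. Any such move increases at least one of them. Hence no algorithm can leave $\theta_0$ without deterioration with probability above $1/2$ for both.

The algorithm of [9] does not take $L$ or $\sigma$ as inputs. Our asymptotic conclusions do not need them either.

**Corollary 2:** Let (A1), (A2) hold with unknown constants. Run the algorithm with $\lambda=1$ and any $r_1>0$, replacing both $L$ and $\sigma$ in stage $m$ by $L_m=\log(m+2)$. Then Theorem 1(d) holds. Moreover, with probability 1, either the centers stop at an exact stationary point or (4.1) holds for all sufficiently large $k$.

*Proof:* See Appendix B. ∎

## V. CONCLUSIONS

Under (A1), (A2), a control system can be fine-tuned so that, with high probability, its average performance never deteriorates after start-up. In the range of Corollary 1, the number of experiments required is determined up to logarithmic factors. We do not claim optimality outside that range, in particular for fixed $n$ as $\epsilon\to0$. The numerical constants were chosen to simplify the proofs and are too conservative for direct use. No simulations are reported.

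## APPENDIX A: TECHNICAL PROOFS

Lemmas 1 and 2 are used for Theorem 1, and Lemmas 3–5 for Theorem 2.

### A. Analysis of One Stage

Condition on the history at the start of stage $m$. Write

$$G=|\nabla f(z)|,\qquad H=G+r/100,\qquad \bar f(y)=\mathbb E f(y+hu).$$

The function $\bar f$ has an $L$-Lipschitz gradient, and $|\bar f-f|\le Lh^2/2$. Every point within distance $h$ of the segment $[z,z_{m+1}]$ lies in the ball of radius $2\ell$ about $z$. On this ball,

$$|\nabla f(y)-\nabla f(z)|\le r/100,\qquad |\nabla f(y)|\le H. \tag{A.1}$$

Call the stage *accurate* if

$$|f(p_j)-\bar f(c_j)|\le2hH\sqrt{\Lambda/n}\qquad(1\le j\le M), \tag{A.2}$$

$$|\hat g-\nabla f(z_{m+1})|\le0.03\,G+0.06\,r. \tag{A.3}$$

**Lemma 1:** Whatever its initial state, stage $m$ is accurate with conditional probability at least $1-\delta/(2m^2)$.

*Proof:* By (A.1), the maps $u\mapsto f(c_j\pm hu)$ are $hH$-Lipschitz. By (P1), condition (A.2) fails with probability at most $2Me^{-\Lambda}$.

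Now condition on the history before $u_i$ is drawn. By (A1) and (P2), the mean of $X_i$ is an average of gradients at points within $\ell+h\le2\ell$ of $z_{m+1}$. It is therefore within $r/100$ of $\nabla f(z_{m+1})$.

To bound the second moment, decompose

$$Y_j=[f(p_j)-\bar f(c_j)]+\bar f(c_j)+[Y_j-f(p_j)].$$

The first bracket has $L^2$ norm at most $hH\sqrt{2/n}$ by (P1). The second difference of $\bar f(c_j)$ is at most $Ls^2|v|$ in absolute value. By (A1), the second difference of the last bracket has second moment at most $6\sigma^2/R\le6h^2r^2/n$. Minkowski's inequality gives

$$(\mathbb E|X_i|^2)^{1/2}\le\sqrt{2n}\,H+\frac{nLs^2|v|}{4h}+\frac{\sqrt6}4\sqrt n\,r.$$

The middle term vanishes in the S-phase. In the D-phase, $h\ge\frac s{10}\sqrt{n/\Lambda}$, so it is at most $\frac52\sqrt{n\Lambda}\,Ls\le\sqrt n\,r/80$. In both cases $\mathbb E|X_i|^2\le2n(G+r)^2$.

The centered $X_i$ are martingale differences. Call a group *bad* if their average over that group has norm above $(G+r)/100$. Given the earlier groups, Chebyshev's inequality bounds the probability of this by $2\cdot10^4n/Q<1/16$. Hence at least half of the groups are bad with probability at most $2^\Lambda16^{-\Lambda/2}=2^{-\Lambda}$.

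Otherwise, more than half of the group means lie within $e_0=(G+2r)/100$ of $\nabla f(z_{m+1})$. The ball selected in step 3 then has radius at most $2e_0$ and contains one of them. Its center is within $3e_0$ of $\nabla f(z_{m+1})$, which is (A.3).

Since $\Lambda e^{-\Lambda}\le1.2\cdot2^{-\Lambda}$, the total failure probability is at most

$$6Q\Lambda e^{-\Lambda}+2^{-\Lambda}\le8Q\,2^{-\Lambda}\le\delta/(2m^2).\qquad∎$$

Call a state *valid* if either

- $v=0$ and $G\le1.2r$, or
- $|v|=1$ and $|\nabla f(z)+rv|\le r/5$.

In the second case $0.8r\le G\le1.2r$.

**Lemma 2:** An accurate stage produces a valid state. If its initial state is also valid, then:

(i) Its total deterioration is at most $\lambda_m\ell r$.

(ii) If it is a D-stage, so is the next one, and $f(z_{m+1})\le f(z)-\frac34\ell r$.

(iii) If it is a D-stage and $\lambda=1$, none of its experiments increases $f$.

*Proof:* Let $G'=|\nabla f(z_{m+1})|$ and $e=|\hat g-\nabla f(z_{m+1})|$. Since $|G-G'|\le r/200$, (A.3) gives $e\le0.03G'+0.061r$.

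If $|\hat g|\ge r/2$, then $e\le0.03(|\hat g|+e)+0.122|\hat g|$, so $e\le|\hat g|/5$. If $|\hat g|<r/2$, then $0.97G'<0.561r$, so $G'<0.6r=1.2r_{m+1}$. The new state is valid in both cases.

A valid D-state has $G'\ge0.795r$, which excludes the second case. By (A.1), it also has $v^\top\nabla f(y)\le-\frac34r$ throughout the ball of radius $2\ell$ about $z$. This proves (ii). It also gives

$$\bar f(c_{j+1})-\bar f(c_j)\le-\tfrac34sr|v|,$$

which holds trivially for an S-state.

Put $p_0=z$ and $p_{M+1}=z_{m+1}$. The parameters change only in the moves $p_j\to p_{j+1}$, $0\le j\le M$. Validity gives $H\le1.21r$, so $4hH\sqrt{\Lambda/n}\le\lambda_msr/2$ by (3.2). Using (A.2), and $|\bar f-f|\le Lh^2/2$ at the two endpoints, we obtain

$$f(p_{j+1})-f(p_j)\le-\tfrac34sr|v|+\tfrac12\lambda_msr+\tfrac12Lh^2\,\mathbf 1_{\{j=0\text{ or }j=M\}}. \tag{A.4}$$

Since $h\le\ell$ and $h\le\lambda_m\ell$, we have $Lh^2\le\lambda_m\ell r/200$. Summing the positive parts in (A.4) proves (i).

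If $\lambda_m=1$, then $Lh^2\le Ls^2n\le Ls\ell=sr/200$. For $|v|=1$ the right side of (A.4) is then negative, which proves (iii). ∎

### B. A Family of Hard Objectives

We use the hidden-chain principle and the bounded change of variables of Carmon et al. [5]. Xia and Yuan [17] developed that approach so that each link requires estimating a new high-dimensional direction. Their oracle models differ from ours and have no safety constraint. We share that idea and the form of their confining term.

Our chain is arranged on a binary tree so that coordinates can be reused. Low-dimensional and recursive hard instances are already known for exact oracles; see [18], [19] and their references. We give a complete construction because we need every leaf to hide order $n$ independent bits.

Take a complete binary tree of height $K\ge1$. A node $w$ has level $l(w)$, with leaves at level 0. An internal node $w$ has left and right children $w0$ and $w1$. Number the nodes in post-order: left subtree, right subtree, then the node itself. Set

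$$a_l=2^{3l/4},\qquad W_0=1,\qquad W_l=2W_{l-1}+a_l=2^l\sum_{i=0}^l2^{-i/4}\le7\cdot2^l.$$

Fix smooth nondecreasing functions $\alpha,\beta:\mathbb R\to[0,1]$ such that

- $\alpha=0$ on $(-\infty,\frac18]$ and $\alpha=1$ on $[\frac14,\infty)$;
- $\beta=0$ on $(-\infty,\frac38]$ and $\beta=1$ on $[\frac12,\infty)$.

Give each node a variable $t_w\in(-1,1)$, and write $\alpha_w=\alpha(t_w)$, $\beta_w=\beta(t_w)$ and $\gamma_w=(1+t_w)/2$. For a leaf let $U_w=\gamma_w$. For a node of level $l\ge1$ let

$$\begin{aligned}U_w&=\alpha_wA_w+(1-\alpha_w)B_w,\\ A_w&=2W_{l-1}+a_l\gamma_w,\\ B_w&=U_{w0}+\beta_{w0}\big(U_{w1}+\beta_{w1}a_l\gamma_w\big).\end{aligned} \tag{A.5}$$

Write $U=U_{\rm root}$ and $\partial_w=\partial/\partial t_w$.

**Lemma 3:** The function $U$ has the following properties.

(i) $0\le U\le7\cdot2^K$.

(ii) $|\partial_wU|\le C2^{l(w)}$ and $|\partial_w\partial_{w'}U|\le C2^{\min\{l(w),l(w')\}}$.

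(iii) Near any point, $U$ depends only on the root variable and on at most one sibling pair at each lower level.

(iv) If $t_{\rm root}\le\frac12$, some node $w$ has $t_w\le\frac12$ and $2^{-l(w)/2}\partial_wU\ge\frac1{13}$.

(v) If $t_i\le\frac18$ for all nodes $i\ge j$, then $U(t)=U(t_1,\dots,t_j,0,\dots,0)$.

*Proof:* (i), (ii). Regard all $\alpha_w,\beta_w,\gamma_w$ as independent variables in $[0,1]$. By induction, $0\le B_w\le A_w\le W_l$ and $0\le U_w\le W_l$ on this cube. This proves (i).

The function $U$ is affine in each of these variables separately. It depends on $U_w$ affinely, with a coefficient in $[0,1]$. The variables $\alpha_w,\gamma_w$ enter only through $U_w$, and $\beta_w$ enters only through the value of the parent of $w$. The corresponding first derivatives are therefore bounded by $W_{l(w)+1}$ on the whole cube.

A mixed second derivative is a difference of two first derivatives, taken in either variable. It is thus bounded by twice the smaller of the two bounds. The chain rule gives (ii).

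(iii). If $t_{w0}<\frac38$, then $B_w=U_{w0}$ nearby. If $t_{w0}>\frac14$, then $U_{w0}$ depends only on $t_{w0}$ nearby. So the proper descendants of at most one child of $w$ matter. Apply this observation recursively from the root.

(iv). For an internal node,

$$\partial_wU_w=\alpha'(t_w)(A_w-B_w)+\tfrac12a_l\big[\alpha_w+(1-\alpha_w)\beta_{w0}\beta_{w1}\big]\ge0. \tag{A.6}$$

By induction using (A.5), each $U_w$ is nondecreasing in every variable.

Put $b_l=2^{l/4}/2$ and $\kappa_l=(\sum_{i\le l}b_i^{-1})^{-1}\ge1/13$. We prove the claim for each subtree, with $\kappa_l$ in place of $1/13$, where $l$ is the level of its root $w$. It is immediate for a leaf.

Let $w$ be internal with $t_w\le\frac12$. If both children have $t\ge\frac12$, then (A.6) shows that $w$ itself works.

Otherwise, apply the induction hypothesis to the first child with $t<\frac12$, obtaining a node $w'$. If this child is $w1$, then $\beta_{w0}=1$. In either case, monotonicity and (A.6) give

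$$2^{-l(w')/2}\partial_{w'}U_w\ge(1-\alpha_w)\kappa_{l-1},\qquad 2^{-l/2}\partial_wU_w\ge\alpha_wb_l.$$

The larger right side is at least $(\kappa_{l-1}^{-1}+b_l^{-1})^{-1}=\kappa_l$.

(v). It suffices to show that $\partial_wU=0$ for $w>j$ on the convex set in question. There $\alpha_w=\alpha'(t_w)=\beta'(t_w)=0$, and $\beta$ vanishes at the predecessor of $w$.

If $w$ is internal, its predecessor is $w1$, so (A.6) vanishes. If $w$ is a leaf, it is the leftmost leaf of the subtree rooted at some right child $w'1$, and its predecessor is $w'0$. That whole subtree is multiplied by $\beta_{w'0}=0$. ∎

We now embed $U$ in $\mathbb R^n$, where $n\ge4K$. Split the coordinates into one block for the root and two blocks for each lower level. At each level, all left children share one block and all right children share the other.

The $2K-1$ blocks above level 0 each have dimension $d=\lfloor n/(4K)\rfloor$. The two leaf blocks share the remaining coordinates as evenly as possible, so each has dimension at least $n/4$.

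For a block $b$ of level $l$ and dimension $d_b$, put

$$y_b=2^{-l/2}\theta_b,\qquad q_b=\sqrt{1+|y_b|^2}.$$

For each node $w$ using this block, choose a unit vector $\omega_w\in\{\pm d_b^{-1/2}\}^{d_b}$. With $\kappa=1/26$, define

$$t_w(\theta)=\frac{\omega_w^\top y_b}{q_b},\qquad F_\omega(\theta)=-U(t(\theta))+\kappa\sum_b2^{l(b)/2}(q_b-1). \tag{A.7}$$

**Lemma 4:** The value $F_\omega(0)$ does not depend on $\omega$, and $F_\omega(0)-\inf F_\omega\le7\cdot2^K$. The gradient of $F_\omega$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. If $t_{\rm root}(\theta)\le\frac12$, then $|\nabla F_\omega(\theta)|\ge1/104$.

*Proof:* The first two claims follow from $t(0)=0$ and Lemma 3(i).

Differentiation gives $|\nabla t_w|\le2^{-l(w)/2}$ and $|\nabla^2t_w|\le C2^{-l(w)}$, independently of dimension. By Lemma 3(iii), at most one node per block contributes near any point. By Lemma 3(ii), the Hessian block joining blocks of levels $l,l'$ has norm at most

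$$C\,2^{\min\{l,l'\}-(l+l')/2}=C\,2^{-|l-l'|/2}.$$

The last term of (A.7) adds at most $\kappa$ to each diagonal block. The row and column sums of these norms are bounded by an absolute constant, and hence so is the Hessian.

For the last claim, take $w$ from Lemma 3(iv) and let $b$ be its block. Write $t=t_w$ and $y_b/q_b=t\omega_w+y^\perp$, where $y^\perp\perp\omega_w$. Let

$$\chi=2^{-l(w)/2}\partial_wU/q_b\ge2\kappa/q_b.$$

Since $w$ is the only contributing node of its block,

$$\nabla_{\theta_b}F_\omega=\big(\kappa t-\chi(1-t^2)\big)\omega_w+(\kappa+\chi t)\,y^\perp.$$

There are three cases.

- If $t<-\frac12$, the coefficient of $\omega_w$ is at most $-\kappa/2$.
- If $|t|\le\frac12$ and $\chi\ge\kappa$, it is at most $-\kappa/4$.
- If $|t|\le\frac12$ and $\chi<\kappa$, then $q_b>2$. Hence $|y^\perp|^2=1-q_b^{-2}-t^2>\frac12$, while $\kappa+\chi t\ge\kappa/2$.

In every case the gradient norm is at least $\kappa/4=1/104$. ∎

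### C. Information in a Sequence of Bounded Variation

The integral below is a Shtarkov integral [14]; its general Gaussian theory is developed in [11]. The exponent $1/3$ is familiar from regression with monotone or bounded-variation means [6], [10]. We give a direct proof using the Haar decomposition, as in [6]. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and write $\varphi=\varphi_1$.

**Lemma 5:** Fix $\mu_0\in\mathbb R$ and $A>0$. Let $\mathcal M=\{\mu\in\mathbb R^N:\sum_{k=1}^N|\mu_k-\mu_{k-1}|\le A\}$. Then

$$\log\int_{\mathbb R^N}\sup_{\mu\in\mathcal M}\prod_{k=1}^N\varphi_\sigma(y_k-\mu_k)\,dy\le C\Big(\frac{NA^2}{\sigma^2}\Big)^{1/3}.$$

*Proof:* By translation and scaling, take $\mu_0=0$ and $\sigma=1$. The integral is nondecreasing in $N$, because a sequence can be extended by repeating its last entry. We may therefore assume that $N$ is a power of two. Put $B=A\sqrt N$.

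Each $\mu\in\mathcal M$ is a linear combination of the step vectors $\mathbf 1_{[k,N]}$, with coefficients of total absolute value at most $A$. Level $j$ of the orthonormal Haar basis has $2^j$ vectors. A step vector is orthogonal to all but at most one of them, and that inner product is at most $\sqrt{N2^{-j}}$ in absolute value.

The level-$j$ coefficients of $\mu$ therefore have $\ell_1$ norm at most $B2^{-j/2}$. The constant vector forms one additional group satisfying the bound for $j=0$. After an orthogonal change of variables, the integral is at most the product of the corresponding integrals over these $\ell_1$ balls.

For any $\nu>0$, the function $\sup_a\varphi(y-a)e^{-\nu|a|}$ equals $\varphi(y)$ for $|y|\le\nu$, and $\varphi(\nu)e^{-\nu(|y|-\nu)}$ otherwise. Its integral is at most $1+e^{-\nu^2/2}/\nu$.

On the ball of level $j$ we have $1\le\exp(\nu B2^{-j/2}-\nu\sum_i|a_i|)$. Inserting this factor bounds the logarithm of the integral for that level by

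$$B^{2/3}\Big[\nu\rho^{-1/2}+\rho\log\big(1+e^{-\nu^2/2}/\nu\big)\Big],\qquad \rho=2^jB^{-2/3}.$$

For $\rho\le1$, choose $\nu=\rho$. Since $\log(1+x)\le\sqrt x$, the bracket is at most $2\sqrt\rho$. For $\rho>1$, choose $\nu=\rho^{1/4}$. The bracket is then at most $\rho^{-1/4}+\rho e^{-\sqrt\rho/2}$.

These bounds have uniformly bounded sum along any geometric progression of ratio 2. The total is $O(B^{2/3})$. ∎

## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 2

Assumption (A2) implies $|\nabla f(\theta_0)|^2\le2L\Delta$, so the first state is valid. By Lemma 1, all stages are accurate with probability at least $1-\sum_m\delta/(2m^2)\ge1-\delta$. We prove (a)–(c) on this event, on which all states are valid by Lemma 2.

*Part (a).* By Lemma 2(ii), no S-stage follows a D-stage. In the S-phase, $z_m=\theta_0$ and $r_m=2^{1-m}r_1$. Validity gives the stated bound on the number of S-stages. By Lemma 2(i), their total deterioration is at most

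$$\sum_m\frac{LV}{m^2r_m^2}\cdot\frac{r_m^2}{200L}\le\frac V{100}.$$

*Part (b).* If $V\le3\Delta$, then $\lambda=1$ and Lemma 2(iii) gives (4.1). In general, Lemma 2(ii) gives

$$\sum_{\text{D-stages}}\ell_mr_m=\sum_{\text{D-stages}}\frac{r_m^2}{200L}\le\frac43\Delta. \tag{B.1}$$

If $V>3\Delta$, Lemma 2(i) thus bounds the deterioration in the D-phase by $\frac43\lambda\Delta=\frac49V$. Together with (a), this gives $D_\infty\le V$ in both cases.

*Part (c).* There are $O(\log 2T)$ S-stages with $r_m>\epsilon/2$. By (B.1), there are $O(T)$ such D-stages. The first stage with $r_m\le\epsilon/2$ therefore has index $O(T)$, and validity gives $|\nabla f(z_m)|\le\epsilon$. All earlier stages have $\Lambda=O(\Gamma)$.

By (3.1) and (3.2),

$$h^{-2}=O\Big(\frac{L^2}{r^2}\Big(1+\frac{n\Lambda^3}{\lambda_m^2}\Big)\Big).$$

Each earlier stage thus uses

$$MR+1=O\Big(n\Gamma+\frac{\sigma^2L^2}{r^4}\Big(n^2\Gamma+\frac{n^3\Gamma^4}{\lambda_m^2}\Big)\Big) \tag{B.2}$$

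experiments. We have $\lambda_m^{-2}=\lambda^{-2}$ in the D-phase, and $\lambda_m^{-2}\le\lambda^{-2}+m^4r^4/(LV)^2$ in the S-phase.

Sum (B.2) using $r>\epsilon/2$, $\lambda\ge(1+V/\Delta)/4$ and $L^2/\epsilon^4=T^2/\Delta^2$. This gives the first three terms of (4.2). The additional S-phase term sums to

$$O\Big(\frac{n^3\sigma^2\Gamma^4}{V^2}\sum_{m\le C\Gamma}m^4\Big),$$

which gives the fourth.

*Part (d).* By Lemma 1 and the Borel–Cantelli lemma, almost surely all sufficiently late stages are accurate. By Lemma 2, all sufficiently late states are valid, and one of two cases occurs.

1. All late stages are S-stages. The center is then fixed and $r_m\to0$, so the center is stationary. The deteriorations are summable as in (a).
2. All late stages are D-stages. Since $f$ is bounded below, Lemma 2(ii) gives $\sum_m\ell_mr_m<\infty$. Hence $r_m\to0$, and the deteriorations are summable by Lemma 2(i).

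In either case $D_\infty<\infty$. The sequence $f(\theta_k)-D_k$ is nonincreasing and bounded below, so $f(\theta_k)$ converges.

In a late stage $m$, every experiment satisfies $|\nabla f(\theta_k)|\le1.21r_m$ and $|\theta_k-\theta_{k-1}|\le4\ell_m$. Both bounds tend to zero.

If the sublevel sets are bounded, then $\theta_k$ is a bounded sequence with vanishing increments, so its set of limit points is connected. This set consists of stationary points. If these are isolated, it is a single point. ∎

*Proof of Corollary 2.* Lemmas 1 and 2 concern one stage and use $L,\sigma$ only as upper bounds. They apply once $L_m\ge\max\{L,\sigma\}$. The same two cases therefore occur, and Lemma 2(iii) gives eventual monotonicity in the second.

Only the claim $r_m\to0$ in the second case needs a new argument. Lemma 2(ii) now gives $\sum_m r_m^2/L_m<\infty$. For late stages, $G_m=|\nabla f(z_m)|$ lies in $[0.8r_m,1.2r_m]$, and

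$$|G_{m+1}^2-G_m^2|\le L\ell_m(G_m+G_{m+1})=O(Lr_m^2/L_m).$$

Hence $G_m$ converges. Since $\sum_m G_m^2/L_m<\infty$ and $\sum_m1/L_m=\infty$, its limit is zero, and so $r_m\to0$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Take $\theta_0=0$ without loss of generality. We may assume

$$N\le\sigma^2(nT)^3/\Delta^2, \tag{C.1}$$

since otherwise $N\ge N^*$.

**Step 1: Scaling.** Put

$$\varrho=\frac{105L_0\epsilon}L,\qquad \eta=\frac{105^2L_0\epsilon^2}L,\qquad f_\omega(\theta)=\eta F_\omega(\theta/\varrho).$$

Let $K$ be the largest integer with $7\cdot2^K\eta\le\Delta$. For $T$ large enough, $K\ge1$ and $cT\le2^K\le T$.

The hypothesis $n\ge C\log^2T$ gives both $n/\log T\ge C\log T$ and $n/\log T\ge\sqrt{Cn}$. For a large enough constant $C$, the embedding is therefore defined and

$$\pi:=e^{-d/128}\le(nT)^{-9},\qquad \frac{e^{-n/512}}\zeta\le e^{-n/1024},\quad\text{where }\zeta:=(nT)^{-6}. \tag{C.2}$$

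Say that $\theta$ *hits* node $w$ if $t_w(\theta/\varrho)>\frac18$. By Lemma 4, every $f_\omega$ satisfies (A2), and every point with $|\nabla f_\omega|\le\epsilon$ hits the root.

Draw all $\omega_w$ independently and uniformly. By Hoeffding's inequality, a fixed point hits a node of block $b$ with probability at most $e^{-d_b/128}$. This is at most $\pi$ for any node, and at most $e^{-n/512}$ for a leaf. In particular, $N\ge1$.

By averaging, fix the algorithm's random seed so that it succeeds with probability at least $1/2$ over $\omega$ and the noise. If it stops early, let it repeat its last parameter vector up to time $N$. Now $\theta_k$ is a deterministic function of $J_1,\dots,J_{k-1}$.

**Step 2: A successful run hits every leaf often.** Let $N_j$ be the number of experiments that hit leaf $j$. We show that

$$\mathbb P(\hat\theta\text{ hits the root and }N_j\le\zeta N)\le(nT)^{-3/2}+3T\pi/\zeta. \tag{C.3}$$

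Define $f^{(j)}_\omega$ by replacing $t_i$ with zero for all nodes $i>j$ in the definition of $f_\omega$. By Lemma 3(i), the two objectives differ by at most $\Delta$. By Lemma 3(v), they agree at every point that hits no node $i\ge j$. Let $\mathbb P^{(j)}$ denote the law with the same distribution of $\omega$, but with measurements generated by $f^{(j)}_\omega$.

Let $\tau$ be the first $k\le N$ at which more than $2\zeta N$ of $\theta_1,\dots,\theta_k$ hit some node $i\ge j$. Set $\tau=N+1$ if there is no such $k$. Let $\mathcal A$ be the event that one of the following holds:

- $\tau\le N$, and more than $\zeta N$ of $\theta_1,\dots,\theta_\tau$ hit some node $i>j$;
- $\tau=N+1$, and $\hat\theta$ hits the root.

The event in (C.3) is contained in $\mathcal A$. Moreover, $\mathcal A$ is determined by the stopped record $(\omega,J_1,\dots,J_{\tau-1})$.

Under $\mathbb P^{(j)}$, the experiments and the output are independent of $(\omega_i)_{i>j}$. There are fewer than $2T$ nodes, so Markov's inequality gives

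$$\mathbb P^{(j)}(\mathcal A)\le2T\pi/\zeta+\pi\le3T\pi/\zeta.$$

The event $\{k<\tau\}$ is determined by $\omega,J_1,\dots,J_{k-1}$. By the chain rule, the relative entropy between the two laws of the stopped record is

$$\frac1{2\sigma^2}\,\mathbb E\sum_{k<\tau}\big(f_\omega(\theta_k)-f^{(j)}_\omega(\theta_k)\big)^2\le\frac{\zeta N\Delta^2}{\sigma^2}\le(nT)^{-3},$$

where the last step uses (C.1). Pinsker's inequality now gives (C.3).

By (C.2), the sum of (C.3) over the at most $T$ leaves is at most $n^{-3/2}+3n^{-3}\le1/4$. Consequently, the event

$$\mathcal S=\{D_N\le V\ \text{ and }\ N_j>\zeta N\text{ for every leaf }j\}$$

has probability at least $1/4$.

**Step 3: Few objectives are consistent with a given record.** Fix a measurement record $y\in\mathbb R^N$. It determines the experiments $\theta_k(y)$, and each count $N_j$ then depends only on $\omega_j$.

Under the uniform distribution of $\omega_j$, Markov's inequality and (C.2) bound the probability of $N_j>\zeta N$ by $e^{-n/1024}$. Let $\mathcal L(y)$ be the set of $\omega$ for which $N_j>\zeta N$ at every leaf. By independence,

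$$\mathbb P_\omega(\mathcal L(y))\le\exp(-2^Kn/1024)\qquad\text{for every }y. \tag{C.4}$$

**Step 4: The budget limits the information.** Put $\mu_k(\omega,y)=f_\omega(\theta_k(y))$. The value $\mu_0$ does not depend on $\omega$ or $y$. If $D_N\le V$, then

$$\sum_{k=1}^N|\mu_k-\mu_{k-1}|=2D_N+\mu_0-\mu_N\le2V+\Delta.$$

Let $\mathcal M$ be the set in Lemma 5 with $A=2V+\Delta$. Given $\omega$, the record has density $\prod_k\varphi_\sigma(y_k-\mu_k(\omega,y))$. By Tonelli's theorem, (C.4) and Lemma 5,

$$\begin{aligned}\frac14\le\mathbb P(\mathcal S)&\le\int\mathbb E_\omega\Big[\mathbf 1_{\{\omega\in\mathcal L(y)\}}\,\mathbf 1_{\{\mu(\omega,y)\in\mathcal M\}}\prod_k\varphi_\sigma\big(y_k-\mu_k(\omega,y)\big)\Big]dy\\ &\le e^{-2^Kn/1024}\int\sup_{\mu\in\mathcal M}\prod_k\varphi_\sigma(y_k-\mu_k)\,dy\\ &\le\exp\Big(-\frac{2^Kn}{1024}+C\Big(\frac{N(2V+\Delta)^2}{\sigma^2}\Big)^{1/3}\Big).\end{aligned}$$

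Since $2^K\ge cT$ and $n$ exceeds a large absolute constant, it follows that

$$\Big(\frac{N(2V+\Delta)^2}{\sigma^2}\Big)^{1/3}\ge c\,nT.$$

Cubing gives $N\ge cN^*$. ∎
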